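# Empirical Processes of Independence under Monitoring of the Marginals

Claude

*Autonomous unpublished manuscript*

We study the empirical process of independence of a random element and an event when the sample size is chosen after repeated looks at the two empirical marginals. The independence hypothesis is assumed, and the index class is a nondegenerate countable Donsker class with square integrable envelope. We find a necessary and sufficient condition on the permitted number of looks under which every such choice preserves the Brownian bridge limit. For at most $m$ looks, the critical number of observations per look is of order $\log\log m$. At the critical order we determine all limit laws and the largest asymptotic level of the Kolmogorov-type test.

*Keywords: empirical processes, random sample size, optional stopping, law of the iterated logarithm, Koziol–Green model.*

## Introduction

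This paper concerns the effect of a data-dependent sample size on a test of independence. In practice the decision to continue an experiment is often based on the pooled observations and on the number of events, while their pairing stays hidden until the end.

Let $(X_i,\delta_i)$, $i\ge1$, be independent identically distributed pairs. Here $X_i$ has law $Q$ on a measurable space, and $\delta_i$ is the indicator of an event of probability $p\in(0,1)$. **Throughout we assume the hypothesis $\mathcal H$ that $X_i$ and $\delta_i$ are independent.** Let $Q_n$ be the empirical measure of $X_1,\dots,X_n$ and $p_n=n^{-1}\sum_{i\le n}\delta_i$. Abdushukurov and Kakadjanova [1] (see also [2]) studied the process

$$\Delta_nf=\frac1{\sqrt{np_n(1-p_n)}}\sum_{i=1}^n(\delta_i-p_n)f(X_i),\qquad f\in\mathcal F,\tag{1}$$

and the statistic $\mathcal K_n=\sup_{f\in\mathcal F}|\Delta_nf|$. (We read $0/0$ as $0$.) Under a bracketing condition they showed that $\Delta_n$ converges to the $Q$-Brownian bridge $\mathbb G$. They obtained the same limit for random sample sizes which, divided by constants tending to infinity, converge in probability to a positive random variable. This is a condition of Anscombe's type, see [3] and [4, Section 3.5].

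For general stopping rules the limit is lost, by the law of the iterated logarithm [5]. It survives if the sample size depends on the $\delta_i$ alone, by the two-sample Donsker theorem [4, Section 3.7]. It also survives if the sample size depends on the $X_i$ alone, by the almost sure multiplier theorem [4, Theorem 2.9.7].

Suppose now that both marginals are monitored. One value of $(p_n,Q_n)$ does not disclose the pairing, but the values at $n-1$ and $n$ together disclose the $n$-th pair. So we ask: *how often may one look at the marginals without changing the limit of (1)?*

Theorems 2.2 and 2.3 answer this for nondegenerate countable Donsker classes with square integrable envelope. The times of the looks may depend on earlier looks, and no Anscombe-type condition is imposed. For example, allow at most $m$ looks, with at least $b_m\to\infty$ observations per look on average. Then every rule preserves the limit $\mathbb G$ if and only if $b_m/\log\log m\to\infty$. If $2\log\log m/b_m\to\rho^2<\infty$, the possible limits are exactly the processes $\mathbb G+h$, where $h$ is independent of $\mathbb G$ and lies in the Cameron–Martin ball of radius $\rho$.

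The closest work known to us is on blinded clinical trials. Randomization in blocks leaks information on the treatment effect [6], a blinded interim analysis can raise the level of a test [7, 8], and permutation tests offer protection [9]. These papers deal with real-valued statistics and do not treat a growing number of looks. On the probabilistic side, the ball is that of the compact law of the iterated logarithm [10, 11], and our series is of the type used by Einmahl and Li [12] for independent identically distributed summands. Here the summands form a martingale in $l^\infty(\mathcal F)$, with conditional laws chosen by the experimenter.

## 1. Empirical processes of independence with interim looks

Let $\zeta$ be a uniform random variable independent of the data. A *plan* is a sequence of integer-valued variables $0=N_0<N_1<\cdots$ such that $N_{k+1}$ is measurable with respect to

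$$\mathcal M_k=\sigma(\zeta;\ X_1,\dots,X_{N_k};\ p_{N_1},\dots,p_{N_k}).$$

Thus the experimenter knows $(p_{N_j},Q_{N_j})$, $j\le k$, and even the order of the $X_i$. A *design* is a plan together with a finite $(\mathcal M_k)$-stopping time $\tau\ge1$. Its sample size is $N=N_\tau$, so the final analysis counts as a look.

The $j$-th *batch* is $I_j=\{N_{j-1}+1,\dots,N_j\}$, and $\bar y_j$ denotes the mean of a sequence $(y_i)$ over $I_j$. Given $\mathcal M_k$, the pairs after $N_k$ are independent copies of $(X_1,\delta_1)$. Given $\mathcal M_\infty=\bigvee_k\mathcal M_k$, the events are placed uniformly within each batch, independently for different batches. Indeed, permuting the $\delta_i$ within batches changes neither their probability nor anything the experimenter sees.

For each $m$ we restrict the number of looks by a nondecreasing function $n_m:\mathbb N\to\mathbb N\cup\{\infty\}$, where $n_m(k)\ge k$ and $n_m(1)\to\infty$ as $m\to\infty$. The $m$-th design of a sequence is *admissible* if

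$$N\ge n_m(\tau).\tag{2}$$

In words, $k$ looks require at least $n_m(k)$ observations. We omit the index $m$ from the designs. Put

$$\Sigma_m(a)=\sum_{k\ge1}\frac1k\exp\Big(-\frac{a^2n_m(k)}{2k}\Big),\qquad u_m=\inf_k\frac{n_m(k)}k.\tag{3}$$

We call $\rho\in[0,\infty]$ the *critical value* if $\Sigma_m(a)\to\infty$ for $0<a<\rho$ and $\Sigma_m(a)\to0$ for $a>\rho$. If $n_m(k)\le Lk$, the terms with indices in $(k/2,k]$ give $\Sigma_m(a)\ge e^{-a^2L}/2$. Hence $\rho<\infty$ implies $u_m\to\infty$.

**Example 1.** Let $n_m(k)=kb_m$ for $k\le m$ and $n_m(k)=\infty$ for $k>m$, with integers $b_m\to\infty$. Then $\Sigma_m(a)\sim e^{-a^2b_m/2}\log m$. So $\rho^2=\lim 2\log\log m/b_m$ whenever this limit exists.

**Example 2.** For an experiment without a horizon let $n_m(k)=\max(m,\ell_k)$, where the integers $\ell_k\ge k$ do not decrease. By dominated convergence,

$$\rho=\inf\Big\{a>0:\ \sum_k k^{-1}e^{-a^2\ell_k/(2k)}<\infty\Big\}.$$

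Thus $\rho=\sqrt{2/c}$ if $\ell_k\sim ck\log\log k$, and $\rho=\infty$ if $\ell_k=bk$ with any fixed $b$.

We turn to the index class. Process (1) does not change when constants are added to $f$, so we assume $Qf=0$ for all functions considered. Write $\|x\|_{\mathcal F}=\sup_{f\in\mathcal F}|xf|$, and let $\|\cdot\|_2$ be the norm of $\mathcal L_2(Q)$. Our condition is

$$\mathcal F\text{ is a countable }Q\text{-Donsker class, and }F=\sup_{f\in\mathcal F}|f|\text{ satisfies }QF^2<\infty.\tag{A}$$

For countable classes it follows from finiteness of the $\mathcal L_2$ bracketing integral. We also assume that $\mathcal F$ is *nondegenerate*: $\|f\|_2>0$ for some $f\in\mathcal F$. Weak convergence $\Rightarrow$ in $l^\infty(\mathcal F)$ is understood as in [4]. The Cameron–Martin unit ball of $\mathbb G$ is the compact set

$$\mathcal C=\{f\mapsto Q(f\varphi):\ Q\varphi=0,\ \|\varphi\|_2\le1\}.$$

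We split $\Delta_{N_k}=\Delta_k^b+\Delta_k^w$ into parts between and within batches. With $n=N_k$,

$$\Delta^b_kf=\frac{\sum_{j\le k}(\bar\delta_j-p_n)\sum_{i\in I_j}f(X_i)}{\sqrt{np_n(1-p_n)}},\qquad
\Delta^w_kf=\frac{\sum_{j\le k}\sum_{i\in I_j}(\delta_i-\bar\delta_j)f(X_i)}{\sqrt{np_n(1-p_n)}}.\tag{4}$$

The first part is a function of the look times and the marginals seen so far. Put $e_i=(\delta_i-p)/\sqrt{p(1-p)}$ and

$$S_nf=\sum_{i\le n}e_if(X_i),\qquad U_kf=\sum_{j\le k}\bar e_j\sum_{i\in I_j}f(X_i),\qquad D_nf=n^{-3/2}\sum_{i\le n}e_i\sum_{i\le n}f(X_i).$$

With $r_n^2=p(1-p)/(p_n(1-p_n))$, $n=N_k$ and $0<p_n<1$, we have

$$\Delta_k^b=r_n(n^{-1/2}U_k-D_n),\qquad \Delta_k^w=r_nn^{-1/2}(S_n-U_k).\tag{5}$$

We need four known facts. For a countable class $\mathcal E$ let $\mathcal E_\eta=\{f-g:f,g\in\mathcal E,\ \|f-g\|_2\le\eta\}$. Let $R_n(\mathcal E)=n^{-1/2}\mathbb E_\omega\|\sum_{i\le n}\omega_if(X_i)\|_{\mathcal E}$, where the expectation is over independent random signs $\omega_i$ only.

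**(F1)** If $\mathcal E$ is Donsker, then $\sup_n\mathbb ER_n(\mathcal E)<\infty$ and $\lim_{\eta\to0}\limsup_n\mathbb ER_n(\mathcal E_\eta)=0$ [4, Section 2.3]. Moreover, $\mathcal E$ has $\eta$-nets in $\mathcal L_2(Q)$ of cardinality $\exp(o(\eta^{-2}))$ as $\eta\to0$ [13, Corollary 3.19].

**(F2)** If $\mathcal E$ satisfies (A), then almost surely $\sup_nR_n(\mathcal E)<\infty$ and $\lim_{\eta\to0}\limsup_nR_n(\mathcal E_\eta)=0$. This is due to Ledoux, Talagrand and Zinn, see [4, Section 2.9] and [13, Chapter 10].

**(F3)** Let $Z=\sum Z_i$ be a finite sum of independent centred processes on $\mathcal E$. Put $V=\sup_f\mathbb E(Zf)^2$ and $M=\sum\mathbb E\|Z_i\|_{\mathcal E}^3$. Then, with an absolute constant $C$,

$$\mathbb E\|Z\|_{\mathcal E}^3\le C\big((\mathbb E\|Z\|_{\mathcal E})^3+M\big),\qquad
\mathbb P(\|Z\|_{\mathcal E}>2\mathbb E\|Z\|_{\mathcal E}+t)\le e^{-t^2/(3V)}+CMt^{-3}.$$

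These are the inequalities of Hoffmann-Jørgensen [13, Chapter 6] and of Einmahl and Li [12], extended from finite subclasses by monotone convergence.

**(F4)** Let a real martingale $(Y_k)$ start at $0$, with increments bounded by $\beta$ and total conditional variance at most $V$. Then $\mathbb P(\max_k|Y_k|\ge t)\le2\exp(-t^2/(2V+2\beta t))$ [14].

For a Donsker class, (F1), symmetrization and Doob's inequality along the powers of two give $\|\sum_{i\le n}f(X_i)\|_{\mathcal F}=O(n^{3/4})$ almost surely. With the law of the iterated logarithm for $\sum e_i$ this yields

$$r_n\to1,\qquad\|D_n\|_{\mathcal F}\to0\qquad\text{almost surely}.\tag{6}$$

These two sequences do not depend on the plan. Neither do the positive constants $C,c$ below.

## 2. Asymptotic results

We first show that the part within batches keeps the Brownian bridge limit whenever the mean batch size tends to infinity.

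**Theorem 2.1.** *Let (A) hold, and take any sequence of designs with $N\to\infty$ in probability. Then $\|\Delta^w_\tau\|_{\mathcal F}$ is bounded in probability. If also $\tau/N\to0$ in probability, then*

$$\Delta_\tau^w\Rightarrow\mathbb G\quad\text{in }l^\infty(\mathcal F).\tag{7}$$

*If moreover $\Delta^b_\tau\Rightarrow h$ for a tight $h$, then $\Delta_N\Rightarrow\mathbb G+h$ with $\mathbb G$ and $h$ independent.*

**Proof.** By (5) and (6) we may replace $\Delta^w_\tau$ by $W=N^{-1/2}(S_N-U_\tau)$. Condition on $\mathcal M_\infty$ and let $\delta^*$ be a conditionally independent copy of $\delta$. In each batch $\delta_i-\delta_i^*$ takes the values $1$ and $-1$ equally often. Match these positions uniformly at random. Given the unordered pairs, their orientations are independent random signs. Jensen's inequality, the triangle inequality and the contraction principle therefore give

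$$\mathbb E(\|W\|_{\mathcal E}\mid\mathcal M_\infty)\le\frac{2R_N(\mathcal E)}{\sqrt{p(1-p)}}\qquad\text{for }\mathcal E=\mathcal F\text{ and }\mathcal E=\mathcal F_\eta .$$

By (F2), $W$ is bounded in probability and asymptotically equicontinuous. The remaining assertions follow once we show, for $g$ in the linear span of $\mathcal F$, that

$$\mathbb E(e^{\mathrm iWg}\mid\mathcal M_\infty)\to e^{-Qg^2/2}\quad\text{in probability}.\tag{8}$$

We use Hájek's coupling [15]. Take independent uniform variables $V_i$, independent of $\mathcal M_\infty$, and put $\delta_i'=I(V_i\le p)$. Place the events of each batch at its smallest $V_i$, which gives $\delta$ the correct conditional law. By Lindeberg's theorem, applied for almost every sequence $(X_i)$, relation (8) holds with $Wg$ replaced by

$$W'=(Np(1-p))^{-1/2}\sum_{i\le N}(\delta_i'-p)g(X_i).$$

Within $I_j$ the variables $w_i=\delta_i-\delta_i'$ are conditionally exchangeable with mean $\bar\delta_j-p$. Their covariance matrix has the eigenvalue $p(1-p)$ on constant vectors. On the orthogonal complement its eigenvalue is at most $2\mathbb E(w_i^2\mid\mathcal M_\infty)\le2\alpha_j$, where $\alpha_j=|\bar\delta_j-p|+|I_j|^{-1/2}$. Writing $\bar g_j$ for the batch means of $g(X_i)$, we obtain

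$$\mathbb E\big((Wg-W')^2\mid\mathcal M_\infty\big)\le\frac CN\sum_{j\le\tau}\Big(|I_j|\bar g_j^{\,2}+\alpha_j\sum_{i\in I_j}g(X_i)^2\Big).\tag{9}$$

We claim that, for $y_i=g(X_i)$ and for $y_i=\delta_i-p$,

$$N^{-1}\sum_{j\le\tau}|I_j|\bar y_j^{\,2}\to0\quad\text{in probability}.\tag{10}$$

The sum can only grow when the partition is refined. Refine it by the fixed grid of cells of length $L$, and break into singletons every cell that is incomplete or meets two batches. There are at most $\tau L$ such singletons. By the strong law of large numbers, for every $M$ the left side of (10) is at most

$$L^{-1}\mathbb Ey_1^2+ML\tau/N+\mathbb Ey_1^2I(y_1^2>M)+o_{\mathbb P}(1).$$

Since $L$ and $M$ are arbitrary, (10) follows.

By (10) and the Cauchy–Schwarz inequality, $N^{-1}\sum_{j\le\tau}|I_j|\alpha_j\to0$ in probability. Also $\alpha_j\le2$. Truncating $g^2$ at $M$ as above, we see that (9) tends to zero in probability. This proves (8). $\square$

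To study the part between batches we truncate. For a class $\mathcal E$ satisfying (A), with envelope $F$, put

$$f^{(n)}=fI(F\le\sqrt n)-Q\big(fI(F\le\sqrt n)\big),\qquad\pi_n=n^{-1/2}\big(1+Q\min(F,\sqrt n)^3\big).$$

Let $U^{(n)}_kf=U_kf^{(n)}$, $S^{(n)}f=S_nf^{(n)}$ and $\xi_j=U^{(n)}_j-U^{(n)}_{j-1}$. For $\theta>1$, summation of geometric series under the integral gives

$$\sum_s\pi_{\lceil\theta^s\rceil}\le C(1+QF^2)<\infty.\tag{11}$$

Also $\pi_n\le\sqrt2\,\pi_{n'}$ for $n\le n'\le2n$, so $\pi_n\to0$.

The event $\{\max_{i\le n}F(X_i)\le\sqrt n\}$ has probability at least $1-\pi_n$, and almost surely it occurs for all large $n$. On this event

$$\max_{k:N_k\le n}\|U_k-U_k^{(n)}\|_{\mathcal E}\le Cn\,Q\big(FI(F>\sqrt n)\big)=o(\sqrt n).\tag{12}$$

Given $\mathcal M_{j-1}$, the increment $\xi_j$ is the product of the independent centred factors $\bar e_j$ and $\sum_{i\in I_j}f^{(n)}(X_i)$. The third absolute moment of the first is at most $C|I_j|^{-3/2}$. By (F1), symmetrization, contraction and (F3), the third moment of the norm of the second is at most $C(|I_j|^{3/2}+|I_j|\sqrt n\,\pi_n)$. Hence, whatever the size of the batch,

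$$\mathbb E(\xi_jf\cdot\xi_jg\mid\mathcal M_{j-1})=Q(f^{(n)}g^{(n)}),\qquad\mathbb E(\|\xi_j\|_{\mathcal E}^3\mid\mathcal M_{j-1})\le C\sqrt n\,\pi_n.\tag{13}$$

So each look discloses as much variance as one complete pair.

**Lemma 2.1.** *Let $\mathcal E$ satisfy (A), let $\sigma=\sup_{f\in\mathcal E}\|f\|_2$, and let $a,\varepsilon>0$. There is $C$ such that, for all plans and all $n,u\ge C$,*

$$\mathbb P\Big(\max_{k\le n/u,\ N_k\le n}\|U_k\|_{\mathcal E}>(a\sigma+9\varepsilon)\sqrt n\Big)\le C\big(e^{-a^2u/2}+\pi_n\big).\tag{14}$$

**Proof.** We may assume $u\le\pi_n^{-1/8}$. Indeed, lowering $u$ to this value enlarges the event, and $\exp(-a^2\pi_n^{-1/8}/2)\le C\pi_n$. By (12) it suffices to prove (14) for $U^{(n)}_k$, with $8\varepsilon$ in place of $9\varepsilon$.

Choose $\eta>0$ with $\varepsilon^2/(3\eta^2)\ge a^2/2$. As in proofs of the law of the iterated logarithm [13, Chapter 8], take an $\eta u^{-1/2}$-net $\mathcal N\subset\mathcal E$ of cardinality $e^{o(u)}$. Put $\mathcal D=\mathcal E_{\eta u^{-1/2}}$, so that $\|U_k^{(n)}\|_{\mathcal E}\le\|U_k^{(n)}\|_{\mathcal N}+\|U_k^{(n)}\|_{\mathcal D}$.

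On $\mathcal D$ we compare $U_k^{(n)}$ with the sum $S^{(n)}$, which does not depend on the plan. By (F1), symmetrization and contraction, $2\mathbb E\|S^{(n)}\|_{\mathcal D}\le\varepsilon\sqrt n$ for large $n$ and $u$. Apply (F3) with $V\le n\eta^2/u$ and $M\le Cn^{3/2}\pi_n$, and integrate over $t\ge\varepsilon\sqrt n$:

$$\mathbb E\big(\|S^{(n)}\|_{\mathcal D}-2\varepsilon\sqrt n\big)_+\le C\sqrt n\,\big(e^{-a^2u/2}+\pi_n\big).$$

On $\{N_k\le n\}$ we have $U_k^{(n)}f=\mathbb E(S^{(n)}f\mid\mathcal M_k)$. Let $E_k\in\mathcal M_k$ be the event that $k$ is the first index with $N_k\le n$ and $\|U_k^{(n)}\|_{\mathcal D}>3\varepsilon\sqrt n$. By Jensen's inequality,

$$\varepsilon\sqrt n\,\mathbb P(E_k)\le\mathbb E\Big[\big(\|S^{(n)}\|_{\mathcal D}-2\varepsilon\sqrt n\big)_+;E_k\Big].$$

The $E_k$ are disjoint, so their union has probability at most $C(e^{-a^2u/2}+\pi_n)$.

On $\mathcal N$ we use the martingale property. Replace $\xi_j$ by $\xi_jI(N_j\le n)$, $j\le n/u$; the indicator is $\mathcal M_{j-1}$-measurable. Put $\beta=\sqrt n\,\pi_n^{1/4}$ and $B_j=\|\xi_j\|_{\mathcal E}I(\|\xi_j\|_{\mathcal E}>\beta)$. By (13),

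$$\sum_j\mathbb E(B_j\mid\mathcal M_{j-1})\le C\sqrt{n\pi_n},\qquad\mathbb P\big(\max_jB_j>\varepsilon\sqrt n\big)\le C\pi_n.\tag{15}$$

Suppose that $\sum B_j>3\varepsilon\sqrt n$ while all $B_j\le\varepsilon\sqrt n$. Then the partial sums pass $\varepsilon\sqrt n$ and afterwards gain more than $\varepsilon\sqrt n$. By Markov's inequality, used a second time conditionally at the passage time, this has probability at most $(C\sqrt{\pi_n})^2$. Hence $\mathbb P(\sum B_j>3\varepsilon\sqrt n)\le C\pi_n$.

For $f\in\mathcal N$ centre the variables $\xi_jf\cdot I(\|\xi_j\|_{\mathcal E}\le\beta)$ conditionally. By (15) this changes their partial sums by at most $\varepsilon\sqrt n$ for large $n$. The resulting martingale has increments bounded by $2\beta$ and total conditional variance at most $\sigma^2n/u$. By (F4), its maximal modulus exceeds $(a\sigma+\varepsilon)\sqrt n$ with probability at most

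$$2\exp\Big(-\frac{(a\sigma+\varepsilon)^2u}{2\sigma^2+Cu\pi_n^{1/4}}\Big)\le2e^{-(a^2/2+c)u}$$

for large $n$, because $u\pi_n^{1/4}\le\pi_n^{1/8}\to0$. Summing over the $e^{o(u)}$ functions of $\mathcal N$ and collecting the terms, we obtain (14). $\square$

The next lemma works in the opposite direction and needs only non-random looks. We use a plan with

$$N_k=n_m(k)+k\qquad\text{for }k\in J_m=\{k:n_m(k)<\infty\}.\tag{16}$$

**Lemma 2.2.** *Let $g=(g_1,\dots,g_d)$ be centred orthonormal functions, let $v\in\mathbb R^d$, and let $\Sigma_m(a)\to\infty$ for some $a>|v|$. Then for plan (16)*

$$\inf_{k\in J_m}\big|N_k^{-1/2}U_kg-v\big|\to0\quad\text{in probability}.$$

**Proof.** Fix $\varepsilon\in(0,1)$ and an integer $\Theta\ge2$ with $|v|^2<a^2(1-1/\Theta)$ and $d/\Theta\le\varepsilon^3$. In each block $[\Theta^l,\Theta^{l+1})$ that meets $J_m$ choose a $k$ minimizing $n_m(k)/k$. The sum of $1/k$ over a block is at most $1+\log\Theta$. Keeping finitely many blocks of one parity, we get indices $0=k_0<k_1<\dots<k_R$, depending on $m$, such that

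$$k_r\ge\Theta k_{r-1},\qquad\sum_{r\ge1}\exp\big(-a^2N_{k_r}/(2k_r)\big)\to\infty.\tag{17}$$

For each $r\ge1$ write $n=N_{k_r}$, truncate with respect to $\mathcal E=\{g_1,\dots,g_d\}$, and put

$$Z_r=n^{-1/2}\big(U^{(n)}_{k_r}-U^{(n)}_{k_{r-1}}\big)g,\qquad E_r=\{|Z_r-v|<2\varepsilon\},\qquad E_r'=\{|U^{(n)}_{k_{r-1}}g|\le\varepsilon\sqrt n\}.$$

By (13), $Z_r$ is a sum of independent centred vectors whose third moments total at most $Ck_r\pi_n/n$. Its covariance is $w_r\Gamma_n$, where $w_r=(k_r-k_{r-1})/n\le1$ and $\Gamma_n$ tends to the identity matrix. Let $Z_r^\circ$ be centred Gaussian with this covariance. By symmetry of the ball,

$$\mathbb P(|Z_r^\circ-v|<\varepsilon)\ge\exp\big(-v^\top\Gamma_n^{-1}v/(2w_r)\big)\,\mathbb P(|Z_r^\circ|<\varepsilon).$$

Apply Lindeberg's replacement method to a smooth function lying between the indicators of the balls of radii $\varepsilon$ and $2\varepsilon$ about $v$. For large $m$ it gives

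$$\mathbb P(E_r)\ge c\exp\big(-a^2n/(2k_r)\big)-Ck_r\pi_n/n.$$

The $k_r$ with $2^{s-1}<N_{k_r}\le2^s$ have sum at most $2^{s+1}$. So by (11) the subtracted terms have a bounded sum, and (17) yields $\sum_r\mathbb P(E_r)\to\infty$. The $E_r$ are independent, hence $\mathbb P(\bigcup_r E_r)\to1$.

By Chebyshev's inequality $\mathbb P(E_r')\ge1-\varepsilon$. Moreover, $E_r'$ is independent of $(E_r,\dots,E_R)$. Decomposing according to the last $E_r$ that occurs, we get

$$\mathbb P\Big(\bigcup_r(E_r\cap E_r')\Big)\ge(1-\varepsilon)\,\mathbb P\Big(\bigcup_rE_r\Big).$$

By (12), the infimum is therefore below $4\varepsilon$ with probability at least $1-\varepsilon-o(1)$. $\square$

We can now describe all limit laws.

**Theorem 2.2.** *Let $\mathcal F$ be nondegenerate and satisfy (A), and let the restrictions $n_m$ have a critical value $\rho$.*

*(a) Let $\rho<\infty$. For any admissible designs, each subsequence has a further subsequence along which*

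$$\Delta_N\Rightarrow\mathbb G+h\quad\text{in }l^\infty(\mathcal F),\tag{18}$$

*where $h$ is a random element of $\rho\,\mathcal C$ independent of $\mathbb G$.*

*(b) Let $\rho<\infty$. For every Borel law of $h$ on $\rho\,\mathcal C$ there are admissible designs satisfying (18).*

*(c) Let $\rho=\infty$. There are admissible designs with $\mathcal K_N\to\infty$ in probability.*

*In (b) and (c) the look times can be non-random, and $\tau$ can be a bounded stopping time that uses only $\zeta$ and the marginals $(p_{N_j},Q_{N_j})$.*

**Proof.** (a) We first show that for $\mathcal E$ and $\sigma$ as in Lemma 2.1 and every $\varepsilon>0$, uniformly over plans,

$$\mathbb P\big(\|U_k\|_{\mathcal E}>(\rho\sigma+\varepsilon)\sqrt{N_k}\ \text{ for some }k\text{ with }N_k\ge n_m(k)\big)\to0.\tag{19}$$

Fix $a>a_0>\rho$ and $\theta>1$. Consider the numbers $t_s=\lceil\theta^s\rceil$ with $t_s\ge n_m(1)$, and let $\kappa_s$ be the largest $k$ with $n_m(k)\le t_s$. Then $t_s/\kappa_s\ge u_m\to\infty$. An index $k$ in (19) with $t_{s-1}<N_k\le t_s$ satisfies $k\le\kappa_s$. Apply Lemma 2.1 with $n=t_s$ and $u=t_s/\kappa_s$, and sum over $s$. The sum of the $\pi_{t_s}$ tends to zero by (11).

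For the exponential terms put $\gamma=a^2/a_0^2$. The sum of $1/j$ over $\kappa_s/\gamma<j\le\kappa_s$ is at least $1-1/\gamma$. For these $j$ we have $a^2/\kappa_s\ge a_0^2/j$ and $n_m(j)\le t_s$. Therefore

$$\sum_se^{-a^2t_s/(2\kappa_s)}\le C\sum_j\frac1j\sum_{s:\,t_s\ge n_m(j)}e^{-a_0^2t_s/(2j)}\le C\,\Sigma_m(a_0)\to0.$$

The second inequality holds because the $t_s$ grow geometrically and $n_m(j)\ge j$. As $a-\rho$, $\theta-1$ and the $\varepsilon$ of Lemma 2.1 are arbitrarily small, (19) follows.

Given $\eta>0$, let $g=(g_1,\dots,g_d)$ be an orthonormal basis of the span of a finite $\eta$-net of $\mathcal F$. Let $\Pi f=\sum_i Q(fg_i)g_i$. The class $\mathcal F'=\{f-\Pi f:f\in\mathcal F\}$ satisfies (A) with $\sigma\le\eta$. A countable dense subset of the unit ball of the span satisfies (A) with $\sigma=1$. By (19), with probability tending to one,

$$\|U_\tau\|_{\mathcal F'}\le(\rho\eta+\varepsilon)\sqrt N,\qquad|U_\tau g|\le(\rho+\varepsilon)\sqrt N.$$

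The map $f\mapsto U_\tau\Pi f$ belongs to $|U_\tau g|\,\mathcal C$. Hence the distance from $N^{-1/2}U_\tau$ to the compact set $\rho\,\mathcal C$ tends to zero in probability. By (5) and (6) the same holds for $\Delta_\tau^b$. So every subsequence has a further one along which $\Delta_\tau^b\Rightarrow h\in\rho\,\mathcal C$. Since $\tau/N\le1/u_m\to0$, Theorem 2.1 gives (18).

(b) For $\rho=0$ take $\tau=1$ and use (a). For $\rho>0$ take plan (16). First let $hf=Q(f\varphi)$ be non-random with $\|\varphi\|_2<\rho$, and put $v=Q(g\varphi)$. Then $|v|<\rho$ and

$$\|N_k^{-1/2}U_k-h\|_{\mathcal F}\le|N_k^{-1/2}U_kg-v|\sup_{f\in\mathcal F}\|f\|_2+N_k^{-1/2}\|U_k\|_{\mathcal F'}+\rho\eta .$$

As $\eta$ is arbitrary, Lemma 2.2 and relations (19), (5), (6) show that

$$\inf_{k\in J_m}\|\Delta_k^b-h\|_{\mathcal F}\to0\quad\text{in probability}.\tag{20}$$

By approximation (20) holds for every $h\in\rho\,\mathcal C$. By Fubini's theorem and dominated convergence it holds for $h=h(\zeta)$ with any prescribed law on $\rho\,\mathcal C$.

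Thus there are $\varepsilon_m\to0$ and $k_m^*\in J_m$ such that, with probability tending to one, $\|\Delta_k^b-h\|_{\mathcal F}<\varepsilon_m$ for some $k\le k_m^*$. Let $\tau$ be the first such $k$, or $k_m^*$ if there is none. This design is admissible, and Theorem 2.1 gives (18).

(c) Take plan (16) and apply Lemma 2.2 with $d=1$, $g=f/\|f\|_2$ and arbitrarily large $v$. It follows that $\sup_{k\in J_m}\|\Delta_k^b\|_{\mathcal F}\to\infty$ in probability. As in (b), stop when $\|\Delta^b_k\|_{\mathcal F}$ first exceeds a level that tends to infinity slowly enough. By Theorem 2.1, $\|\Delta_\tau^w\|_{\mathcal F}$ is bounded in probability, so $\mathcal K_N\to\infty$ in probability. $\square$

The following criterion answers the question of the Introduction. It does not assume that a critical value exists.

**Theorem 2.3.** *Let $\mathcal F$ be nondegenerate and satisfy (A). Then $\Delta_N\Rightarrow\mathbb G$ in $l^\infty(\mathcal F)$ for every sequence of admissible designs if and only if*

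$$\lim_{m\to\infty}\sum_{k\ge1}\frac1k\exp\Big(-\varepsilon\,\frac{n_m(k)}k\Big)=0\qquad\text{for every }\varepsilon>0.\tag{21}$$

**Proof.** Condition (21) says that $\rho=0$, so sufficiency follows from Theorem 2.2(a). Suppose that (21) fails, and let $g=f/\|f\|_2$ for some $f\in\mathcal F$ with $\|f\|_2>0$. Along a subsequence $\Sigma_m(a)\ge c$ for some $a>0$, and $u_m$ either tends to infinity or is bounded.

In the first case $\Sigma_m(a/2)\ge e^{3a^2u_m/8}\Sigma_m(a)\to\infty$. By Lemma 2.2 we can stop plan (16) so that $\Delta_\tau^bg\to a/4$ in probability. By Theorem 2.1, $\Delta_Ng$ then has a normal limit with mean $a/4$.

In the second case $n_m(k)\le Lk$ for a fixed integer $L\ge2$ and some $k=k_m$, and necessarily $k_m\to\infty$. Look after each of the first $k-1$ observations, which discloses $S_{k-1}g$. Make the last look at $N=Lk$ if $S_{k-1}g>0$, and at $N=Lk^2$ otherwise. This design is admissible. With independent standard normal $Z_1,Z_2$, the central limit theorem and (6) give

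$$\Delta_Ng\Rightarrow L^{-1/2}\big(Z_1+\sqrt{L-1}\,Z_2\big)I(Z_1>0)+Z_2I(Z_1\le0).$$

This limit has positive mean. In both cases the limit differs from the law of $\mathbb Gg$. $\square$

**Remark.** The envelope condition cannot be dropped, for the same reason as in the multiplier theorem. Let $\mathcal F$ be a countable Donsker class with $QF^2=\infty$. Take Example 2 with $\ell_k=2^k$, so that (21) holds, and let $N_k=2^k$. Since $\limsup_iF(X_i)/\sqrt i=\infty$ almost surely, there is a first index $\tau\ge m$ such that $F(X_i)>m\sqrt{N_\tau}$ for some $i\le N_\tau$. Given all $X$'s and all other indicators, one of the two values of $\delta_i$ gives $\|S_N\|_{\mathcal F}>m\sqrt N$. So this event has probability at least $\min(p,1-p)$. By (5) and (6), $\mathcal K_N$ is not bounded in probability.

Theorem 2.2 also gives the exact effect of monitoring on the level of the test. Fix $\alpha\in(0,1)$ and a standard normal $Z$. Define $z$ and $z'$ by $\mathbb P(\|\mathbb G\|_{\mathcal F}>z)=\mathbb P(|Z|>z')=\alpha$.

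**Corollary 2.1.** *Under the conditions of Theorem 2.2, the supremum of $\mathbb P(\mathcal K_N>z)$ over admissible designs tends to $1$ if $\rho=\infty$. If $\rho<\infty$, it tends to*

$$\alpha(\rho)=\max_{h\in\rho\mathcal C}\mathbb P(\|\mathbb G+h\|_{\mathcal F}>z).\tag{22}$$

*For $0<\rho<\infty$ we have $\alpha<\alpha(\rho)\le\mathbb P(|Z+\rho|>z')$. The upper bound is attained when $\mathcal F$ consists of one function.*

**Proof.** We use standard properties of Gaussian measures [16]. For $h\in\rho\,\mathcal C$ the distribution function of $\|\mathbb G+h\|_{\mathcal F}$ is positive and log-concave on $(0,\infty)$, hence continuous there. So the maximum in (22) is attained, and both limits follow from Theorem 2.2.

If $h$ has Cameron–Martin norm one, then by the Cameron–Martin formula and symmetry

$$\mathbb P(\|\mathbb G+th\|_{\mathcal F}\le z)=e^{-t^2/2}\,\mathbb E\big[\cosh(tZ);\ \|\mathbb G\|_{\mathcal F}\le z\big],$$

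where $Z$ is a standard normal linear functional of $\mathbb G$. As a function of $t\ge0$ this is analytic, nonincreasing by Anderson's inequality, and tends to zero. Hence it is strictly decreasing, and $\alpha(\rho)>\alpha$. Among events of probability $1-\alpha$, the integral of $\cosh(tZ)$ is smallest over $\{|Z|\le z'\}$. This gives the upper bound, with equality for a single function. $\square$

## 3. Application to random censoring

Let $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$, where the lifetimes $T_i$ and the censoring times $C_i$ are independent with continuous distribution functions $F_T$ and $F_C$. The Koziol–Green model states that $1-F_C$ is a positive power of $1-F_T$, and under it $\mathcal H$ holds.

Let $H$ be the distribution function of $X_i$ and $H_n$ its empirical version. In this model $(p_n,H_n)$ is sufficient, and $F_T$ is estimated by the Abdushukurov–Cheng–Lin estimator $1-(1-H_n)^{p_n}$, see [17]. Suppose that a study recomputes this estimator from time to time and uses the results to decide how many further subjects to observe. Such a study is a design in the sense of Section 1. At its end the model may be checked by the process

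$$\Delta_N(t)=\frac1{\sqrt{Np_N(1-p_N)}}\sum_{i\le N}(\delta_i-p_N)I(X_i\le t).\tag{23}$$

The indicators of half-lines with rational endpoints satisfy (A) and determine (23) by right continuity. The set $\rho\,\mathcal C$ consists of the functions $\psi(H(\cdot))$ with $\psi$ in the dilated Finkelstein set [10]

$$\Psi_\rho=\Big\{\psi\text{ absolutely continuous on }[0,1]:\ \psi(0)=\psi(1)=0,\ \int_0^1\psi'(y)^2\,dy\le\rho^2\Big\}.$$

Let the model be true, and let the restrictions have a critical value $\rho$. For $\rho<\infty$, Theorem 2.2 shows that the limits of (23) under admissible designs are exactly

$$B(H(\cdot))+\psi(H(\cdot)),\tag{24}$$

where $B$ is a Brownian bridge and $\psi$ is an independent random element of $\Psi_\rho$.

If $\rho=0$, Kolmogorov's critical values remain asymptotically exact for every admissible design. If $0<\rho<\infty$, the worst asymptotic level is $\max_{\psi\in\Psi_\rho}\mathbb P(\sup|B+\psi|>z)$, which exceeds $\alpha$ and depends on neither $H$ nor $p$. Since $|\psi|\le\rho/2$, the threshold $z+\rho/2$ is then asymptotically conservative. If $\rho=\infty$, a rule that sees only the sufficient statistics can have the true model rejected with probability tending to one. This last case includes unlimited monitoring in batches of any fixed size.

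Theorem 2.1 supplies a remedy that needs no knowledge of $\rho$. In the sum in (23), replace $p_N$ by the proportion of uncensored observations in the batch containing $i$. The supremum of the modulus of the resulting process has Kolmogorov's limit law for all designs with $N\to\infty$ and $\tau/N\to0$ in probability.
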